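\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\GA}{\mathcal{G}_A}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\textbf{Optimal stopping for measure-valued piecewise deterministic Markov processes: iteration bounds for branching populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
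\maketitle

\begin{abstract}
Cloez, de Saporta and Joubaud showed that $N$ iterations of a dynamic programming operator solve the optimal stopping problem for a measure-valued piecewise deterministic Markov process up to its $N$-th jump. We remove this horizon, with an error bound, for branching populations without interaction and rewards that are Lipschitz functions of a sum over individuals. The operator is applied to a process that follows at most $N$ individuals and replaces the other families by their means. Under $p$-th moment conditions, $1<p\le2$, its $(N+1)$-th iterate gives the value over \emph{all} stopping times, and a stopping rule, with error $O((\log(2+K)/N)^{1-1/p})$. Here $K$ bounds the normalized expected $p$-variation of the sum. The population may explode or be infinite. In the worst case under these conditions, no rule based on $N$ individuals does better, up to a constant. For equal mitosis with exponential growth, and a discounted reward per unit mass of uniformly bounded variation in size, the error is $O(N^{-1/2})$ on the whole time axis.
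\end{abstract}

\tableofcontents

\section{Introduction}

A piecewise deterministic Markov process (PDMP) moves along a flow and is relocated at random times \cite{davis}. A population of growing and dividing cells is such a process, once it is recorded as the point measure of the traits of its members. Gugerli \cite{gugerli} solved the optimal stopping problem for finite-dimensional PDMPs with an operator $\LL$ that handles one jump at a time. Cloez, de Saporta and Joubaud carried this method over to measure-valued PDMPs. Their main result \cite[Theorem 3.1]{CSJ} assumes a bounded reward, a bounded exit time and no explosion. It identifies the $N$-th iterate $\V_N$ of $\LL$ with the best expected reward among stopping times bounded by the $N$-th jump time $T_N$, and it provides $\eps$-optimal stopping times in this class.

For a growing population this horizon is short, since $T_N$ is typically of order $\log N$. Already for the Yule process, about $e^{H/2}$ iterations may be needed to reach half of the value of a problem with time horizon $H$. With two types and no time horizon, the error of $\V_N$ may be of order $N^{-\gamma}$ with $\gamma>0$ arbitrarily small (Example \ref{ex:yule}). The purpose of this paper is to solve the unrestricted problem with few iterations.

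We first state the dynamic programming theorem without the three assumptions above (Theorem \ref{th:dp}). This step combines the argument of \cite{gugerli,CSJ} with the measurability theory of \cite{BS}. The new results concern branching populations whose members do not interact, and rewards $G(t,\langle X_t,f\rangle)$ with $G$ Lipschitz in its second variable. We watch at most $N$ individuals, selected at birth by a threshold that rises as the available places run out. Every other family is replaced by its mean. The result is a measure-valued PDMP with at most $N$ jumps. Let $\wh V$ be the $(N+1)$-th iterate of $\LL$ for this process, and $V$ the value for the true population over all stopping times. Under the $p$-th moment conditions of Assumption \ref{ass}, our main result (Theorem \ref{th:main}) gives, for an initial population of unit weight,
\[
|V-\wh V|\le C\Big(\frac{\log(2+K)}{N}\Big)^{1-1/p},
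\]
together with a stopping time whose loss is of the same order. The constant $K$ controls the $p$-variation of $t\mapsto\langle X_t,f\rangle$. The bound does not depend on the trait space, and requires neither mixing nor a finite total jump rate. Up to constants, it cannot be improved on this class by any rule based on $N$ individuals (Theorem \ref{th:lower}).

Consider for instance bounded jump rates and litters, a Malthusian eigenfunction bounded above and below, and a bounded individual reward, Lipschitz along the flow and discounted at the Malthusian rate. Then $O(\eps^{-2}\log(2+H))$ iterations give accuracy $\eps$ up to time $H$. If the mean reward converges exponentially fast, uniformly in the initial trait, $O(\eps^{-2})$ iterations suffice for $H=\infty$ (Proposition \ref{pr:malthus}). Both Yule examples are of this kind. The cell division model of \cite{CSJ} has an unbounded rate, and a separate argument gives $O(\eps^{-2})$ iterations for it, with $H=\infty$ and an explicit constant (Theorem \ref{th:mitosis}). All these bounds count iterations of $\LL$, not arithmetic operations. They take as an input the mean reward of a family, which is the quantity that a many-to-one formula expresses through a tagged lineage. It is argued in \cite[Section 4]{CSJ} that such a lineage cannot replace the population. Our bounds tell how many individuals must be added to it.

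Earlier approximations for the optimal stopping of PDMPs rely on discretizing a finite-dimensional state \cite{CD,SDG}. For branching systems, \cite{KP,KO} optimize over stopping lines, so that each lineage is stopped at its own time, whereas here one time is chosen for everybody. Wang and Pang \cite{WP} treat a discounted infinite horizon problem for the age measure of a Hawkes process by viscosity methods. We know of no earlier bound of the above type for stopping a whole population. Several of our tools are borrowed. Cutting a genealogy where the weights become small, and conditioning on the cut, is classical for branching processes \cite{nerman,jagers} and fragmentations \cite{BM,JN,HK}. Thresholds between stochastic and deterministic dynamics are common in simulation, see e.g.\ \cite{KGFF}. Lemma \ref{le:max} is an instance of symmetrization and Dudley's chaining \cite{LT}.

Section \ref{se:constr} defines the processes and Section \ref{se:dp} contains the general dynamic programming theorem. The error bounds are proved in Section \ref{se:pop}, and the matching lower bounds in Section \ref{se:lower}.

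\section{Construction of the processes}\label{se:constr}

We describe general PDMPs, then branching populations, and finally the example that motivates them.

\subsection{Notation}

All state spaces and probability spaces are standard Borel, and probabilities are completed. In particular, the supremum over time of a jointly Borel process is a random variable. We write $\langle\mu,f\rangle=\int f\,d\mu$. For $p\in(1,2]$ and $y:\RR_+\to\RR$, set
\[
\beta=1-\frac1p,\qquad v_p(y)=\sup_{n,\ t_0<\dots<t_n}\ \sum_{j=1}^n|y(t_j)-y(t_{j-1})|^p .
\]
We use the von Bahr--Esseen inequality \cite{vBE}: martingale differences $(\xi_j)$ satisfy $\E|\sum_j\xi_j|^p\le2\sum_j\E|\xi_j|^p$.

A function $\psi$ with values in $[0,\infty]$ is upper semianalytic if all the sets $\{\psi>c\}$ are analytic. Such functions are universally measurable. Their class is stable under sums, products, integration against Borel kernels, and suprema over one variable. If $\psi(x,t)$ is upper semianalytic and $\delta>0$, there is a universally measurable $\rho$ such that $\psi(x,\rho(x))\ge\sup_t\psi(x,t)-\delta$ wherever the supremum is finite. See \cite[Lemma 7.30 and Propositions 7.47, 7.48, 7.50]{BS}.

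\subsection{PDMPs and their stopping times}

Let $\Phi:E\times\RR_+\to E$ be Borel, with $\Phi(x,0)=x$. Let $(Z_n,S_n)$ be a Markov chain such that the law of $(Z_{n+1},S_{n+1})\in E\times(0,\infty]$ given the past is a Borel function of $Z_n$. Under $\PP_x$ one has $Z_0=x$. Set $T_n=S_1+\dots+S_n$, $T_\infty=\lim T_n$ and
\[
X_t=\Phi(Z_n,t-T_n),\qquad T_n\le t<T_{n+1}.
\]
This covers the measure-valued PDMPs of \cite{CSJ}. It also allows explosion and a last jump.

The history up to time $t$ is the list of the pairs $(T_n,Z_n)$ with $T_n\le t$. A random variable $\tau\in[0,\infty]$ is a \emph{stopping time} if
\begin{equation}\label{eq:galm}
\tau(\omega)<t\ \text{ and }\ \omega,\omega'\text{ have the same history up to }t\quad\Longrightarrow\quad\tau(\omega')=\tau(\omega).
\end{equation}
By Galmarino's test, these are, up to null sets, the stopping times of the usual augmentation of the natural filtration. The probability space need not be the canonical one.

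\subsection{Branching populations}

Each individual carries a trait in a space $\mathcal X$, which follows a Borel semi-flow $\phi$. An individual born with trait $x$ lives for a time $S\in(0,\infty]$. If $S<\infty$, it is then replaced by a finite, possibly empty, list of children with random traits. The joint law of $S$ and of this list is a Borel function of $x$, and it has no memory:
\begin{equation}\label{eq:memory}
\text{given $S>t$, the pair $(S-t,\text{children})$ has the law attached to $\phi(x,t)$.}
\end{equation}
This holds for lives specified by a jump rate, an exit time and a kernel.

The initial population $\zeta=\sum_i\delta_{x_i}$ is finite or countable. Individuals are labelled by finite words $u$ of integers, the children of $u$ being $u1,u2,\dots$. The generation of $u$ is $|u|$, with $|u|=0$ for the ancestors. The birth trait, birth time and death time of $u$ are $x_u$, $b_u$ and $d_u$. The life of $u$ is a Borel function of $(x_u,U_u)$, where the $U_u$ are independent and uniform on $[0,1]$. Unless stated otherwise, sums over $u$ run over the individuals that are born. The population is
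\[
X_t=\sum_u\one_{\{b_u\le t<d_u\}}\,\delta_{\phi(x_u,t-b_u)} .
\]
We write $\E$ for the population started from $\zeta$, and $\E_x$ for a single ancestor with trait $x$. The history up to $t$ consists of the $(u,x_u,b_u)$ with $b_u\le t$ and the $(u,d_u)$ with $d_u\le t$. Stopping times are defined by \eqref{eq:galm}. This makes sense even when jump times accumulate or are dense.

A random finite set of labels $A$ is a \emph{stopping set} if $\{A=a\}\in\sigma(U_u,u\in a)$ for every finite $a$. Let $\GA$ be generated by $A$ and $(U_u)_{u\in A}$. By considering each of the countably many values of $A$, one sees that given $\GA$ the variables $U_u$, $u\notin A$, are still independent and uniform.

\subsection{Toy example}\label{se:toy}

In an \emph{equal mitosis model}, the trait $(j,s)$ consists of the generation and a clock. The flow is $\phi((j,s),t)=(j,s+t)$, and a cell that dies with trait $(j,s)$ leaves two children with trait $(j+1,s)$. There is one ancestor, with trait $(0,0)$. The lifetimes are subject to \eqref{eq:memory} only. We consider individual rewards $f(j,s)=2^{-j}F(j,s)$, with $F\ge0$ Borel, and set
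\[
\|F\|=\sup_{s\ge0}\Big(\sup_jF(j,s)+\sum_{j\ge0}|F(j+1,s)-F(j,s)|\Big).
\]
In \cite[Section 2.5]{CSJ}, cells grow exponentially at rate $r$, and a cell of size $y$ splits into halves at rate $y^\alpha$. If the ancestor has size $y_0$, a cell with trait $(j,s)$ has size $y_0e^{rs}2^{-j}$, so this is an equal mitosis model. The reward of \cite[Section 4]{CSJ} is $e^{-rt}\sum_i\min(y_i,\gamma)$, where the $y_i$ are the sizes at time $t$. It corresponds to $F(j,s)=\min(y_0,\gamma2^je^{-rs})$, for which $\|F\|\le2y_0$.

\section{Optimal stopping problem}\label{se:dp}

In this section $X$ is a general PDMP and $g:E\to[0,\infty)$ is Borel. We set $g(X_\tau)=0$ on $\{\tau\ge T_\infty\}$. Let $\mathcal M$ be the set of stopping times and $\mathcal M_n=\{\tau\in\mathcal M:\tau\le T_n\}$.

\subsection{Dynamic programming operators}

For $\psi\ge0$ universally measurable and $t<\infty$, set
\begin{align*}
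\JJ\psi(x,t)&=g(\Phi(x,t))\,\PP_x(S_1>t)+\E_x[\psi(Z_1);S_1\le t],\\
\JJ\psi(x,\infty)&=\E_x[\psi(Z_1);S_1<\infty],\qquad
\LL\psi(x)=\sup_{t\in[0,\infty]}\JJ\psi(x,t).
\end{align*}
These are the operators of \cite{gugerli,CSJ}, written as expectations. Let $\V_0=g$ and $\V_{n+1}=\LL\V_n$. All these functions are upper semianalytic. Since $\LL$ is monotone and $\JJ\psi(x,0)=g(x)$, they increase to a limit $\V_\infty$.

\subsection{Family of stopping times}

Fix $n\ge1$ and $\eps>0$. For $k<n$, choose a universally measurable $\rho_k:E\to[0,\infty]$ with
\[
\JJ\V_k(x,\rho_k(x))\ge\V_{k+1}(x)-\eps/n\qquad\text{whenever }\V_{k+1}(x)<\infty .
\]
Let $\vartheta$ be the shift of the chain $(Z_j,S_j)$. Set $\tau_0=0$,
\[
\tau_{k+1}=\begin{cases}\rho_k(Z_0)&\text{if }\rho_k(Z_0)<S_1,\\ S_1+\tau_k\circ\vartheta&\text{otherwise,}\end{cases}
\]
and $\tau_{n,\eps}=\tau_n$. After its $j$-th jump, $j<n$, the process is thus stopped with delay $\rho_{n-1-j}(Z_j)$ unless another jump comes first. Hence $\tau_{n,\eps}\in\mathcal M_n$.

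In \cite{CSJ}, the delay is the infimum of the nearly optimal delays. That choice is not available for all Borel rewards. For unit speed motion on $(0,3)$ started from $1$, with a forced return from $3$ to $1$ and $g=\one_{(2,3)}$, it stops at $2$ and earns nothing.

\subsection{Characterization of the value function}

\begin{thm}\label{th:dp}
For all $x\in E$ and $n\ge1$,
\[
\V_n(x)=\sup_{\tau\in\mathcal M_n}\E_x[g(X_\tau)],\qquad \V_\infty(x)=\sup_{\tau\in\mathcal M}\E_x[g(X_\tau)].
\]
If $\V_n(x)<\infty$, then $\E_x[g(X_{\tau_{n,\eps}})]\ge\V_n(x)-\eps$. Moreover, $\V_\infty$ is the smallest non-negative upper semianalytic fixed point of $\LL$.
\end{thm}

\begin{proof}
We show by induction, for all starting points and all realizations of the process, that
\begin{equation}\label{eq:upper}
\E_x[g(X_\tau);\tau\le T_n]\le\V_n(x),\qquad\tau\in\mathcal M .
\end{equation}
This is clear for $n=0$. Given $\tau$, let $t=\tau(\omega_0)$ if there is some $\omega_0$ with $\tau(\omega_0)<S_1(\omega_0)$, and $t=\infty$ otherwise. Two outcomes have the same history until one of them jumps. So \eqref{eq:galm} shows that $\{\tau<S_1\}=\{t<S_1\}$ and that $\tau=t$ on this event. Conditionally on $(Z_1,S_1)=(z,s)$, with $s\le t$ finite, the shifted process is a realization of the PDMP started from $z$, and $\tau-s$ is one of its stopping times. The induction hypothesis gives
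\[
\E_x[g(X_\tau);\tau\le T_{n+1}]\le\JJ\V_n(x,t)\le\V_{n+1}(x).
\]

Next, let $\psi_k(x)=\E_x[g(X_{\tau_k})]$, so that $\psi_{k+1}(x)=\JJ\psi_k(x,\rho_k(x))$. If $\V_{k+1}(x)<\infty$, then $\JJ\V_k(x,\infty)<\infty$, so $\V_k(Z_1)$ is almost surely finite on $\{S_1<\infty\}$. By induction, $\psi_k\ge\V_k-k\eps/n$ wherever $\V_k$ is finite. This proves the statements on $\V_n(x)$ when it is finite. If it is infinite, apply this to $g\wedge c$ and let $c\to\infty$. The iterates for $g\wedge c$ increase to those for $g$, by monotone convergence.

The event $\{\tau<T_\infty\}$ is the increasing union of the events $\{\tau\le T_n,\tau<\infty\}$. Letting $n\to\infty$ in \eqref{eq:upper} therefore identifies $\V_\infty$. Monotone convergence gives $\LL\V_\infty=\V_\infty$. Any fixed point dominates $g$, and hence every $\V_n$.
\end{proof}

\section{Optimal stopping of a whole population}\label{se:pop}

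From now on $X$ is a branching population. Let $f:\mathcal X\to\RR_+$ and $G:\RR_+^2\to\RR_+$ be Borel, with
\[
\sup_tG(t,0)<\infty,\qquad|G(t,y)-G(t,y')|\le|y-y'| .
\]
We set $G=0$ when one of its arguments is infinite. Define
\[
Y_t=\langle X_t,f\rangle,\qquad m(x,t)=\E_x[Y_t],\qquad V=\sup_\tau\E[G(\tau,Y_\tau)],
\]
where $\tau$ runs over all the stopping times of the population. We also fix a Borel function $h:\mathcal X\to(0,\infty)$, and write
\[
w_u=h(x_u),\qquad\ell_u=\sum_iw_{ui},\qquad w=\langle\zeta,h\rangle
\]
for the weight of $u$, of its litter, and of the initial population. We suppose $0<w<\infty$.

\subsection{Reduced process}

Fix $N\ge1$ and thresholds $\infty=\eta_0\ge\eta_1\ge\dots\ge\eta_N>0$. A counter $k$ starts at $N$. The \emph{candidates} are the ancestors and the children of watched individuals. Each candidate $u$ is examined at birth, simultaneous births being taken in lexicographic order. If $w_u>\eta_k$, then $u$ is \emph{watched} and $k$ decreases by one. Otherwise $u$ is \emph{dropped}.

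Let $A$ be the set of watched individuals and $\partial A$ the set of dropped ones. Then $|A|\le N$. The selection is unchanged if one modifies the $U_u$ with $u\notin A$, so $A$ is a stopping set. Every individual outside $A$ belongs to the family of exactly one member of $\partial A$, where the family of $u$ consists of $u$ and its descendants.

The \emph{reduced process} $\wh X_t$ consists of the time $t$, the counter, the point measure of the labels and current traits of the living watched individuals, and the point measure of the $(u,x_u,b_u)$ for the individuals dropped up to time $t$. Its state space is standard Borel, as a countable product indexed by the labels. It moves deterministically between the deaths of watched individuals. By \eqref{eq:memory}, after each such time the living watched individuals have independent remaining lives, with the laws attached to their current traits. Hence $\wh X$ is a PDMP, with a deterministic initial state and at most $N$ jumps. We give it the reward $\wh g(\wh X_t)=G(t,\wh Y_t)$, where
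\[
\wh Y_t=\sum_{u\in A}\one_{\{b_u\le t<d_u\}}f(\phi(x_u,t-b_u))+\sum_{u\in\partial A}\one_{\{b_u\le t\}}m(x_u,t-b_u).
\]
Applying Section \ref{se:dp} to $(\wh X,\wh g)$, we set
\[
\wh V=\LL^{N+1}\wh g\,(\wh X_0),\qquad\wh\tau_\eps=\tau_{N+1,\eps}.
\]
The $(N+1)$-th jump time of $\wh X$ is infinite. By Theorem \ref{th:dp}, $\wh V$ is therefore the value over all the stopping times of $\wh X$.

\begin{lem}\label{le:comp}
Suppose that $\E\sup_tY_t$ and $\Delta=\E\sup_t|Y_t-\wh Y_t|$ are finite. Then $\wh\tau_\eps$ is a stopping time of the population, and
\begin{equation}\label{eq:comp}
|V-\wh V|\le\Delta,\qquad\E[G(\wh\tau_\eps,Y_{\wh\tau_\eps})]\ge V-2\Delta-\eps .
\end{equation}
\end{lem}

\begin{proof}
The history of the population up to $t$ determines that of $\wh X$. So $\wh\tau_\eps$ is a stopping time of the population, and its true expected reward is at least $\wh V-\eps-\Delta$. It remains to prove that $V\le\wh V+\Delta$. For this it suffices to show that $\E[G(\tau,\wh Y_\tau)]\le\wh V$ for every stopping time $\tau$ of the population.

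Take two independent copies $U',U''$ of the family $(U_u)$. Set $U_u=U'_u$ if $u\in A(U')$, and $U_u=U''_u$ otherwise. Since $A$ is a stopping set, $U$ has the correct law. Moreover $\wh X(U)=\wh X(U')$. Now fix $U''$. The family of a dropped individual is determined by $U''$ and by its label, birth trait and birth time. Thus the history of $\wh X(U')$ up to $t$ determines the history of the population up to $t$. It follows that, for almost every $U''$, the map $U'\mapsto\tau(U)$ is a stopping time of $\wh X(U')$. Theorem \ref{th:dp} gives $\E[G(\tau,\wh Y_\tau)\mid U'']\le\wh V$.
\end{proof}

\subsection{Weight of the dropped individuals}

\begin{assu}\label{ass}
There are $p\in(1,2]$, $\kappa\ge1$ and $K\ge0$ such that, for every $x\in\mathcal X$, the population issued from one ancestor $o$ with trait $x$ satisfies
\begin{itemize}
\item[(a)] $\E_x[\ell_o]\le h(x)$;
\item[(b)] $h(x)^p+\E_x\sum_u\ell_u^p\le\kappa\,h(x)^p$;
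\item[(c)] $\E_x\sup_tY_t^p\le h(x)^p$ and $\E_x[v_p(Y)]\le K\,h(x)^p$.
\end{itemize}
\end{assu}

Condition (a) makes the total weight of successive generations a supermartingale. Condition (b) implies $\E_x\sum_uw_u^p\le\kappa h(x)^p$. By summing over generations, it holds as soon as $\E_x[\ell_o^p]\le c_1h(x)^p$ and $\E_x\sum_iw_{oi}^p\le c_2h(x)^p$ for all $x$, with $c_2<1$. Both conditions are unchanged if $h$ is multiplied by a constant. Criteria for (c) are given in Section \ref{se:malthus}.

Until the end of Section \ref{se:approx}, Assumption \ref{ass} is in force and $C$ denotes constants that depend only on $p$ and $\kappa$. We use the thresholds
\begin{equation}\label{eq:eta}
\eta_k=\frac wN\Big(\frac Nk\Big)^q,\qquad1\le k\le N,\qquad q=\frac{2p}{p-1}.
\end{equation}
With a constant threshold of order $w/N$, the places could run out before a heavy individual is born. The choice \eqref{eq:eta} keeps places in reserve for that event.

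\begin{lem}\label{le:count}
For $\eta>0$, the number $D(\eta)=\#\{u:w_u>\eta\}$ satisfies $\E[D(\eta)^p]\le C(w/\eta)^p$.
\end{lem}

\begin{proof}
Start from one ancestor with trait $x$. For $z>0$, let $\Lambda_z$ be the set of individuals of weight at most $z$ all of whose strict ancestors have weight larger than $z$. Freeze each lineage when it meets $\Lambda_z$. By (a), the total weight, frozen individuals included, is a supermartingale indexed by the generation. Hence $\E_x\sum_{u\in\Lambda_z}w_u\le h(x)$. Every individual of weight at most $z$ is in the family of a member of $\Lambda_z$, so (b) gives
\[
\E_x\sum_uw_u^p\one_{\{w_u\le z\}}\le\kappa\,\E_x\sum_{u\in\Lambda_z}w_u^p\le\kappa z^{p-1}h(x).
\]
The mean number of weights in $(z/2,z]$ is thus at most $4\kappa h(x)/z$. Summing over $z=2^j\eta$, $j\ge1$, we get
\[
\bar D(x):=\E_x[D(\eta)]\le4\kappa h(x)/\eta .
\]

Now start from $\zeta$, so that $\E[D(\eta)]\le4\kappa w/\eta$. Reveal the $U_u$ one at a time, parents before children. When $U_u$ is revealed, the conditional expectation of $D(\eta)$ changes by $\sum_i\bar D(x_{ui})$ minus the conditional mean of this sum. The sum is at most $4\kappa\ell_u/\eta$. The von Bahr--Esseen inequality and Fatou's lemma yield
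\[
\E|D(\eta)-\E D(\eta)|^p\le C\eta^{-p}\,\E\sum_u\ell_u^p\le C\eta^{-p}\sum_ih(x_i)^p\le C(w/\eta)^p.\qedhere
\]
\end{proof}

\begin{lem}\label{le:weight}
The sum $M=\sum_{u\in\partial A}w_u$ and the norm $\Sigma=(\sum_{u\in\partial A}w_u^p)^{1/p}$ satisfy $\E[M]\le w$ and $\E[\Sigma]\le CwN^{-\beta}$.
\end{lem}

\begin{proof}
Adding the weights of all the candidates gives $M=w+\sum_{u\in A}(\ell_u-w_u)$. Lifetimes are positive, so neither $x_u$ nor the event $\{u\in A\}$ depends on $U_u$. By (a), $\E\sum_{u\in A}\ell_u\le\E\sum_{u\in A}w_u$. The right-hand side is finite, since $|A|\le N$ and $\E\sum_uw_u^p\le\kappa w^p$. Hence $\E[M]\le w$.

Let $k_*$ be the final value of the counter, and let $1\le k\le N/2$. If $k_*\le k$, the counter has decreased from each of the values $2k,\dots,k+1$, so $D(\eta_{2k})\ge k$. Since $p(q-1)=q+p$, Lemma \ref{le:count} gives
\begin{equation}\label{eq:tail}
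\PP(k_*\le k)\le C\Big(\frac{w}{k\eta_{2k}}\Big)^p\le C\Big(\frac kN\Big)^{q+p}.
\end{equation}
After increasing $C$, the last bound holds for all $k\ge1$. Consequently
\[
\E[\eta_{k_*};k_*\ge1]\le\frac wN\Big(1+C\int_1^\infty s^{-1-p/q}\,ds\Big)\le\frac{Cw}N .
\]
Every dropped individual has weight at most $\eta_{k_*}$. So $\Sigma\le\eta_{k_*}^\beta M^{1/p}$ on $\{k_*\ge1\}$, and H\"older's inequality gives $\E[\Sigma;k_*\ge1]\le CwN^{-\beta}$. Finally, by H\"older's inequality and \eqref{eq:tail} with $k=1$,
\[
\E[\Sigma;k_*=0]\le(\kappa w^p)^{1/p}\,\PP(k_*=0)^\beta\le CwN^{-\beta}.\qedhere
\]
\end{proof}

\subsection{Approximation of the value function}\label{se:approx}

We need to control the fluctuations of the dropped families uniformly in time.

\begin{lem}\label{le:max}
Let $(\xi_i)$ be a finite or countable family of independent, jointly Borel, real processes with $\sum_i\E\sup_t|\xi_i(t)|<\infty$. Suppose that, for some constants $z>0$ and $K'\ge0$,
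\[
\sum_i\E\sup_t|\xi_i(t)|^p\le z^p,\qquad\sum_i\E[v_p(\xi_i)]\le K'z^p .
\]
Then $\E\sup_t|\sum_i(\xi_i(t)-\E\xi_i(t))|\le Cz\log^\beta(2+K')$.
\end{lem}

\begin{proof}
By the summability hypothesis we may assume that the family is finite. By symmetrization, the left-hand side is at most $2\,\E\sup_t|\sum_ie_i\xi_i(t)|$, where the $e_i$ are independent uniform signs.

Since $\log\cosh y\le\min(|y|,y^2)\le|y|^p$, any $n$ vectors $a^1,\dots,a^n$ of $\ell^p$ norm at most $R$ satisfy
\begin{equation}\label{eq:finite}
\E\max_{j\le n}\Big|\sum_ie_ia^j_i\Big|\le\inf_{\lambda>0}\frac{\log(2n)+\lambda^pR^p}\lambda\le2R\log^\beta(2n).
\end{equation}
Condition on the processes. Let $\mathcal T=\{(\xi_i(t))_i:t\ge0\}$, $\sigma^p=\sum_i\sup_t|\xi_i(t)|^p$ and $B=\sum_iv_p(\xi_i)$. If $n$ points of $\mathcal T$ are at mutual $\ell^p$ distances larger than $\delta$, sorting them by time shows that $(n-1)\delta^p\le B$. Hence a maximal $2^{-j}z$-separated subset $\mathcal T_j$ of $\mathcal T$ satisfies
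\[
|\mathcal T_j|\le1+2^{jp}B/z^p,\qquad\log(2|\mathcal T_j|)\le(1+2j)\log(2+2B/z^p).
\]
Link each point of $\mathcal T_j$, $j\ge1$, to a point of $\mathcal T_{j-1}$ at distance at most $2^{1-j}z$. Apply \eqref{eq:finite} to $\mathcal T_0$, with $R=\sigma$, and to the links of each level. Summing over the levels gives
\[
\E\Big[\sup_t\Big|\sum_ie_i\xi_i(t)\Big|\ \Big|\ (\xi_i)\Big]\le C(\sigma+z)\log^\beta(2+2B/z^p).
\]
As $\E[\sigma^p]\le z^p$ and $\E[B]\le K'z^p$, the inequalities of H\"older and Jensen conclude the proof.
\end{proof}

The main result follows from the three estimates on $\Delta$, $\Sigma$ and the supremum.

\begin{thm}\label{th:main}
Under Assumption \ref{ass}, let $N\ge1$, use the thresholds \eqref{eq:eta}, and set
\[
\delta_N=C\,\langle\zeta,h\rangle\Big(\frac{\log(2+K)}N\Big)^{1-1/p},
\]
where $C$ is a suitable constant depending only on $p$ and $\kappa$. Then, for all $\eps>0$,
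\[
\big|V-\LL^{N+1}\wh g\,(\wh X_0)\big|\le\delta_N,\qquad\E[G(\wh\tau_\eps,Y_{\wh\tau_\eps})]\ge V-2\delta_N-\eps .
\]
The stopping time $\wh\tau_\eps$ depends on the lives of at most $N$ individuals.
\end{thm}

\begin{proof}
By (c), $\E\sup_tY_t\le w$. For $u\in\partial A$, let $\xi_u(t)$ be the contribution of the family of $u$ to $Y_t$. Given $\GA$, these processes are independent, $\xi_u$ vanishes before $b_u$, and $\xi_u(b_u+\cdot)$ has the law of $Y$ under $\PP_{x_u}$. Therefore
\[
Y_t-\wh Y_t=\sum_{u\in\partial A}\big(\xi_u(t)-\E[\xi_u(t)\mid\GA]\big).
\]
Condition (c) gives $\E[\sup_t\xi_u(t)^p\mid\GA]\le w_u^p$ and $\E[v_p(\xi_u)\mid\GA]\le(K+1)w_u^p$, where the extra term accounts for the increment that straddles $b_u$. Since $M<\infty$ almost surely, Lemma \ref{le:max} applies conditionally on $\GA$, with $z=\Sigma$ and $K'=K+1$. Together with Lemma \ref{le:weight}, it gives
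\[
\Delta\le C\,\E[\Sigma]\log^\beta(3+K)\le\delta_N .
\]
Lemma \ref{le:comp} ends the proof.
\end{proof}

\subsection{Malthusian populations}\label{se:malthus}

We now check Assumption \ref{ass} on the usual models. Here the trait $x$ includes a clock $s=s(x)\ge0$, which runs at unit speed and is passed on to the children.

\begin{prop}\label{pr:malthus}
Suppose that $\E_x[\ell_o]=h(x)$ for all $x$. After multiplying $h$ by a constant, Assumption \ref{ass} holds in each of the following cases.
\begin{itemize}
\item[(i)] Condition (b) holds, $f\le h$, and $f$ vanishes unless the clock is one of $n_0$ given dates. One can take $K=2n_0$.
\item[(ii)] For some $a\ge1$, $r>0$ and $H<\infty$, lifetimes have a hazard rate bounded by $a$, litters have at most $a$ members, $e^{-rs}\le h\le ae^{-rs}$, and $f=e^{-rs}F\one_{\{s\le H\}}$, where $F:\mathcal X\to[0,1]$ is $a$-Lipschitz along the flow. One can take $p=2$ and $K=C(1+H)$.
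\item[(iii)] The hypotheses of (ii) hold with $H=\infty$, and there are $c\ge0$, $\gamma>0$ such that $|m(x,t)-c\,h(x)|\le ae^{-\gamma t}h(x)$ for all $x,t$. One can take $p=2$ and $K=C$.
\end{itemize}
In (i), the multiplier of $h$ depends only on $p$ and $\kappa$. In (ii) and (iii), the multiplier, $\kappa$ and $C$ depend only on $a$, $r$ and, in (iii), $\gamma$.
\end{prop}

\begin{proof}
Start from one ancestor with trait $x$. Set $W_t=\langle X_t,h\rangle$, $W^*=\sup_tW_t$ and
\[
W^n_t=\sum_{|u|<n}\one_{\{b_u\le t<d_u\}}h(\phi(x_u,t-b_u))+\sum_{|u|=n}\one_{\{b_u\le t\}}w_u .
\]
By \eqref{eq:memory}, $W^n_t$ is the conditional expectation, given the history up to $t$, of
\[
\sum_{|u|=n}w_u=h(x)+\sum_{|u|<n}(\ell_u-w_u).
\]
It is right-continuous in $t$, because $h(\phi(y,t))\,\PP_y(S>t)=\E_y[\ell_o;S>t]$. The first sum in $W_t^n$ increases to $W_t$ with $n$, so $\E_x[W_t]\le h(x)$. If (b) holds, the inequalities of von Bahr--Esseen and Doob also give
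\begin{equation}\label{eq:doob}
\E_x[(W^*)^p]\le Ch(x)^p .
\end{equation}

(i) Use \eqref{eq:doob}, $Y\le W^*$ and $v_p(Y)\le2n_0(W^*)^p$.

(ii) By rescaling $f$ and $h$, we may assume that the initial clock is $0$. The total jump rate at time $t$ is at most $ae^{rt}W_t$. So the population does not explode, and its jump times satisfy
\begin{equation}\label{eq:qv}
\E_x\sum_{T_n>t}e^{-2rT_n}\le Ce^{-rt}.
\end{equation}
A litter born at $T_n$ has weight at most $a^2e^{-rT_n}$. Hence (b) and \eqref{eq:doob} hold with $p=2$.

Up to time $H$, the process $Y$ is $(a+r)W^*$-Lipschitz between jumps, and its jump at $T_n$ has size at most $ae^{-rT_n}$. Just after $H$, it falls by at most $W^*$. The sum $\sum_{k<T_n\le k+1}e^{-rT_n}$ has a compensator bounded by $aW^*$, and a martingale part bounded in $L^2$ by \eqref{eq:qv}. The total variation $R_k$ of $Y$ on $[k,k+1]$ thus satisfies $\|R_k\|_2\le C$. We conclude with $v_2(Y)\le W^*\sum_{k\le H}R_k$.

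(iii) The above estimates remain valid. Let $t\ge k$ and condition on the history up to $k/2$. Then $Y_t$ is a sum of independent terms. By \eqref{eq:doob}, its conditional variance is at most $C\langle X_{k/2},h^2\rangle\le Ce^{-rk/2}W^*$. Its conditional mean is within $ae^{-\gamma k/2}W^*$ of $cW_{k/2}$. With $\delta=\min(r/8,\gamma/4)$, this gives
\[
\|Y_t-cW_{k/2}\|_2\le Ce^{-2\delta k}.
\]
Cut $[k,k+1]$ into $\lceil e^{\delta k}\rceil$ equal intervals. Summing the last bound over their endpoints, the oscillation of $Y$ on this grid has $L^2$ norm at most $Ce^{-\delta k}$. Moreover, $Y$ is the sum of a $CW^*$-Lipschitz process and of its compensated jumps. By \eqref{eq:qv} and Doob's inequality, the oscillation of the latter after time $k$ has $L^2$ norm at most $Ce^{-rk/2}$. So the oscillation of $Y$ on $[k,k+1]$ has $L^2$ norm at most $Ce^{-\delta k}$. By summation, the same holds for its oscillation $O_k$ on $[k,\infty)$.

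In any partition, at most one interval starts in $[k,k+1)$ and ends after $k+1$. Hence $v_2(Y)\le\sum_k(O_kR_k+O_k^2)$, whose expectation is bounded.
\end{proof}

In cases (ii) and (iii), Theorem \ref{th:main} gives accuracy $\eps w$ after $O(\eps^{-2}\log(2+H))$ and $O(\eps^{-2})$ iterations respectively. The iterates $\V_N$ of the unreduced population obey no such bounds.

\begin{ex}\label{ex:yule}
Let each individual split in two at rate $1$. Start from one ancestor, and take $h=e^{-s}$ and $G(t,y)=y$. Then $W$ is a martingale, $W_{T_N}=(N+1)e^{-T_N}$, and $\E[e^{-\lambda T_N}]=\prod_{j=1}^Nj/(j+\lambda)$.

First take $H\ge1$ and $F=\min(s/H,1)$, which falls under case (ii). Stopping at $H$ is optimal and $V=1$. If $\tau\le T_N$, then
\[
H\,\E[Y_\tau]\le\E[\tau W_\tau]=\E[\tau W_{T_N}]\le\E[T_NW_{T_N}]=\sum_{j=1}^N\frac1{j+1}\le\log(N+1).
\]
So $\V_N\ge1/2$ requires $N\ge e^{H/2}-1$.

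Next add a type in $\{0,1\}$, the ancestor having type $0$. Children inherit the type of their parent, except that the second child of a parent of type $0$ has type $1$ with probability $\gamma\in(0,1)$. Let $F$ be the indicator of type $1$, and $H=\infty$. The ratio $m(x,t)/h(x)$ equals $1-e^{-\gamma t}$ or $1$ according to the type. We are thus in case (iii), and $V=1$. The process $W-Y$ is a non-negative supermartingale, so $T_N$ is optimal in $\mathcal M_N$. The number of individuals of type $0$ at time $T_N$ is independent of $T_N$ and has mean $\prod_{j=1}^N(1+(1-\gamma)/j)$. Therefore
\[
V-\V_N=\prod_{j=1}^N\Big(1-\frac\gamma{j+1}\Big)\sim\frac{N^{-\gamma}}{\Gamma(2-\gamma)} .
\]
\end{ex}

\subsection{Back to the toy example}

For equal mitosis, a monotonicity property replaces Assumption \ref{ass}. No regularity in time and no bound on the division rate are needed.

\begin{thm}\label{th:mitosis}
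Consider an equal mitosis model with $\|F\|<\infty$. Let $n\ge1$, $N=2^n-1$, $h(j,s)=2^{-j}$ and $\eta_1=\dots=\eta_N=2^{-n}$, so that the generations $0,\dots,n-1$ are watched. Then \eqref{eq:comp} holds with
\[
\Delta\le\frac{14\,\|F\|}{\sqrt{N+1}} .
\]
\end{thm}

\begin{proof}
We have $Y\le\|F\|$, so it suffices to bound $\Delta$. Give the cells that are never born the times $b_u=d_u=\infty$. Let $\nu_j$ be the empirical distribution, on $[0,\infty]$, of the $2^j$ birth times of generation $j$. Then $\nu_{j+1}$ is also the empirical distribution of the $2^j$ death times of generation $j$. Let $P_j(b,\cdot)$ be the law of the death time of a cell of generation $j$ born at time $b$. Set $\bar\nu_j=\nu_j$ for $j\le n$, and $\bar\nu_j=\nu_nP_n\cdots P_{j-1}$ for $j>n$. Then
\[
Y_t=\sum_jF(j,t)\,(\nu_j-\nu_{j+1})[0,t],\qquad\wh Y_t=\sum_jF(j,t)\,(\bar\nu_j-\bar\nu_{j+1})[0,t].
\]
For a signed measure $\mu$, write $\|\mu\|_*=\sup_{t<\infty}|\mu[0,t]|$. Summation by parts gives
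\begin{equation}\label{eq:abel}
\sup_t|Y_t-\wh Y_t|\le\|F\|\sup_j\|\nu_j-\bar\nu_j\|_* .
\end{equation}

For $b<b'\le t$, property \eqref{eq:memory} reads $P_j(b,(t,\infty])=P_j(b,(b',\infty])\,P_j(b',(t,\infty])$. So $b\mapsto P_j(b,[0,t])$ is non-increasing, takes values in $[0,1]$ and vanishes for $b\ge t$. It is thus a mixture, of total mass at most one, of indicators of bounded intervals $[0,c]$ or $[0,c)$. It follows that $\|\mu P_j\|_*\le\|\mu\|_*$. Since
\[
\nu_j-\bar\nu_j=\sum_{i=n}^{j-1}(\nu_{i+1}-\nu_iP_i)P_{i+1}\cdots P_{j-1},
\]
the supremum on the right of \eqref{eq:abel} is at most $\sum_{i\ge n}\|\nu_{i+1}-\nu_iP_i\|_*$.

Given the birth times of generation $i$, its death times are independent with laws $P_i(b_u,\cdot)$. Symmetrize, sort the death times, and apply Doob's inequality to the resulting simple random walk. This gives
\[
\E\|\nu_{i+1}-\nu_iP_i\|_*\le2\cdot2^{-i}\,\E\max_{k\le2^i}|e_1+\dots+e_k|\le4\cdot2^{-i/2}.
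\]
The sum over $i\ge n$ is less than $14\cdot2^{-n/2}$.
\end{proof}

For the model and reward of \cite{CSJ} recalled in Section \ref{se:toy}, $2^n$ iterations therefore give the value over all stopping times within $28\,y_0\,2^{-n/2}$, whatever the values of $r$, $\alpha$ and $\gamma$.

\section{Comparison between partial and complete observation}\label{se:lower}

One may ask whether $N$ individuals could be chosen, or used, more efficiently. Call \emph{$N$-rule} a random time that is $\GA$-measurable for some stopping set $A$ with $|A|\le N$. The individuals may be chosen adaptively, and their whole lives may be known in advance. The time $\wh\tau_\eps$ is an $N$-rule. In this section $G(t,y)=y$, and $Y_\infty=0$.

\begin{thm}\label{th:lower}
There is an absolute constant $c>0$ with the following properties.
\begin{itemize}
\item[(i)] For all $p\in(1,2]$, $N\ge1$ and $K\ge3$, there are a population with $w=1$ and a function $f$ satisfying Assumption \ref{ass}, with $\kappa$ depending only on $p$, such that every $N$-rule satisfies
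\[
\E[Y_\tau]\le V-c\min\Big(1,\frac{\log K}N\Big)^{1-1/p}.
\]
\item[(ii)] For all $N\ge1$, there is an equal mitosis model with $\|F\|\le3$ in which every $N$-rule satisfies $\E[Y_\tau]\le V-c/\sqrt N$.
\end{itemize}
\end{thm}

\begin{proof}
We begin with a computation common to both cases. Choose $n=2^J$ with $28N\le n<56N$, a power of two $k\le n$, and $\pi\in[k/(2n),1/2]$. There is one ancestor, and each individual of generation $j<J$ splits in two at time $j+1$. The $n$ individuals of generation $J$ are arranged in $k$ groups of equal size. The fate of each such $u$ is decided at time $J+1$ by a Bernoulli variable $B_u$ with parameter $\pi$, which is a function of $U_u$. Set
\[
Q_i=\sum_{u\in\text{group }i}(B_u-\pi),\qquad\sigma^2=\E[Q_i^2]=\frac nk\,\pi(1-\pi)\ge\frac14 .
\]
Let $I_1,\dots,I_{2^k}$ be the subsets of $\{1,\dots,k\}$. In both cases we shall arrange that, for some $\theta>0$,
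\begin{equation}\label{eq:reward}
Y_t=\theta\Big(n\pi+\sum_{i\in I_j}Q_i\Big)\quad\text{for }t\in[J+j,J+j+1),\quad1\le j\le2^k,
\end{equation}
and $Y_t=0$ at all other times. The $Q_i$ are known at time $J+1$, so $V=\theta(n\pi+\sum_i\E[Q_i^+])$. For an $N$-rule with stopping set $A$, let $Q_i^A=\E[Q_i\mid\GA]$. Conditioning on $\GA$ gives $\E[Y_\tau]\le\theta(n\pi+\sum_i\E[(Q_i^A)^+])$.

We have $\E[Q_i^4]\le3\sigma^4+\sigma^2\le7\sigma^4$, so $\E|Q_i|\ge\sigma/\sqrt7$ by H\"older's inequality. The conditional variance of $Q_i$ given $\GA$ is $\pi(1-\pi)$ times the number of members of group $i$ outside $A$. Hence
\[
\sum_i\E[(Q_i^A)^2]\le\pi(1-\pi)N\le\frac{k\sigma^2}{28},\qquad\text{and so}\qquad\sum_i\E|Q_i^A|\le\frac{k\sigma}{2\sqrt7}.
\]
All these variables are centred. Therefore
\begin{equation}\label{eq:loss}
V-\E[Y_\tau]\ge\frac{\theta k\sigma}{4\sqrt7}.
\end{equation}

(i) Let $k$ be the largest power of two not exceeding $\min(n,\log_2(K-1))$. Set $\pi=k/(2n)$ and $\theta=\pi^{-1/p}/(2n)$. The trait consists of the label and a clock, and individuals of generation $j\le J$ have weight $2^{-j}$. At time $J+1$, each $u$ of generation $J$ is replaced by an ordinary child of weight $1/(2n)$ and, if $B_u=1$, by a second, heavy child of weight $\theta$. These children live forever. Traits whose clock has reached the scheduled death time never occur, and we declare them immortal too.

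During $[J+j,J+j+1)$, let $f=\theta$ for the heavy children of the groups $i\in I_j$, and $f=\theta\pi$ for the ordinary children of the other groups. Let $f=0$ in all other cases. Then \eqref{eq:reward} holds and $f\le h$.

For $|u|=J$ we have $\|\ell_u\|_p\le1/(2n)+\theta\pi^{1/p}=1/n=w_u$. This gives (a), and (b) with $\kappa=1+\sum_{j\ge0}2^{-j(p-1)}$. From any initial trait $x$, the variable $\sup_tY_t$ is at most the total weight of the ordinary and heavy children. By Minkowski's inequality, its $L^p$ norm is at most $h(x)$. Finally, $Y$ is a non-negative step function with at most $2^k+1\le K$ jumps, which gives (c). Since $\sigma\ge1/2$, the loss \eqref{eq:loss} is at least $\pi^{1-1/p}/(8\sqrt7)$. The claim follows from $\pi\ge\frac14\min(1,\log_2(K-1)/n)$.

(ii) Take $k=1$, $\pi=1/2$ and $\theta=1/n$. A cell $u$ of generation $J$ divides at time $J+1$ if $B_u=1$, and no division occurs later. Let $F(j,t)=\one_{\{j=J+1\}}$ on $[J+1,J+2)$, $F=1/2$ on $[J+2,J+3)$, and $F=0$ at other times. Then $\|F\|=3$, \eqref{eq:reward} holds with $I_1=\{1\}$ and $I_2=\emptyset$, and \eqref{eq:loss} gives a loss of at least $1/(8\sqrt{7n})$.
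\end{proof}

When $G(t,y)=y$, conditioning on $\GA$ gives $\E[Y_{\wh\tau_\eps}]=\E[\wh Y_{\wh\tau_\eps}]\ge\wh V-\eps$. The lower bounds thus apply to $V-\wh V$ as well, for any thresholds. In this case one also has $0\le V\le w$ under Assumption \ref{ass}, which accounts for the minimum with $1$ in (i). So the dependence on $N$ and $K$ in Theorem \ref{th:main}, and on $N$ in Theorem \ref{th:mitosis}, is optimal over the classes they cover. A given model may of course converge faster.

\end{document}
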